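\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,times}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Prop}{\mathbf{P}}
\newcommand{\Lang}{\mathcal{L}_{\mathsf{KB}}}
\newcommand{\KBeq}{\mathsf{KB.5}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\I}{\mathbin{\mathbb{I}}}

\title{Belief, Fair Bets, and a Short Proof of Lenzen's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Lenzen's theorem, as formulated by van Eijck and Renne, concerns
  finite single-agent epistemic neighborhood models that satisfy three
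  ``mid-threshold'' conditions. It says that each such model carries a
  probability measure of full support for which belief is conditional
  probability greater than $\frac12$. It yields the completeness of the
  modal logic $\KBeq$ for this reading of belief. We give a short,
  self-contained proof of both results that invokes neither Scott's
  theorem nor any other separation theorem. We declare as many gambles
  fair as the agent's beliefs permit. Up to fair gambles, her favorable
  gambles are then positive multiples of a single one, and the
  multipliers give the measure. Completeness follows from a canonical
  model with one equivalence class.
\end{abstract}

\section{Introduction}

De Finetti \cite{dF} explained probability in terms of the bets that a
person regards as fair. He also raised the question of when qualitative
judgments of likelihood come from a probability measure. For comparisons
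between subsets of a finite set, the answer was found by Kraft, Pratt,
and Seidenberg \cite{KPS}. Scott \cite{Scott} derived it from a general
theorem on linear inequalities, which he proved by separating convex
sets over the reals and then passing from real coefficients to rational
ones. Segerberg \cite{Seg} brought Scott's condition into modal logic.

Lenzen \cite{Lenzen} used Scott's work to axiomatize the unary notion
``more likely than not.'' Van Eijck and Renne \cite{vER} recast his
result for a single agent who knows what has probability $1$ and
believes what has probability greater than $\frac12$. In their version,
which is the one we follow, models are finite, measures have full
support, and the result has two parts.
\begin{enumerate}
\item \emph{Representation} \cite[Theorem~4.10]{vER}: every
  mid-threshold epistemic neighborhood model has an agreeing probability
  measure for threshold $\frac12$.
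\item \emph{Completeness} \cite[Theorems~5.7 and~5.8]{vER}: the logic
  $\KBeq$ is sound and complete for mid-threshold models, and also for
  epistemic probability models with threshold $\frac12$.
\end{enumerate}
Their proof of the first part builds a symmetric set of vectors, checks
the hypotheses of Scott's theorem, and establishes five properties of
the linear functional that the theorem supplies. Their proof of the
second goes through a deduction theorem, a modal closure construction,
two identity lemmas, and a definability lemma.

More recently, Moss and Pedersen \cite{MP} characterized the finite
families of ``majorities'' that come from a measure by a single
coherence condition, and they proved completeness for a logic without
nested modalities. Their condition is a restatement of the conclusion of
our Lemma~\ref{lem:ties}, so the argument following that lemma also
proves their representation theorem \cite[Theorem~3.7]{MP}. Our
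comparison of proofs is with \cite{vER}; we have not examined the proofs
in the appendix of \cite{MP}.

We prove both parts from the definitions. The work previously done by
Scott's theorem is done here by one observation
(Lemma~\ref{lem:unit}): if the fair gambles form a maximal subspace,
then any two favorable gambles are comparable, and a minimal generating
set cannot contain two comparable gambles. A single generator is left,
and it serves as the unit in which worlds are weighed. The argument
stays within the rationals. It needs no topology, elimination of
variables, or perturbation, and the weights are positive by
construction.

Several ingredients are borrowed. The vectors we use, and the step in
Lemma~\ref{lem:ties} that adds one world to a set, come from the proof
in \cite{vER}, which is credited there to Lenzen. In the abstract,
Lemma~\ref{lem:unit} is a form of Gordan's classical theorem of the
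alternative \cite{Gordan}, so what we offer is its proof and its use
here. Choosing a maximal subspace that misses a convex set is the
opening move of a familiar proof of the geometric Hahn--Banach theorem
\cite[II.3]{Schaefer}. Discarding a redundant generator is one case of
Stiemke's inductive proof \cite{Stiemke}, reproduced in
\cite[Section~5]{vS}. Combining the two moves lets us omit the
topological step of the former and the perturbation step of the latter.
The canonical model method is standard \cite{BRV}.

Section~\ref{sec:models} recalls the two kinds of models.
Section~\ref{sec:measures} proves the representation theorem, and
Section~\ref{sec:calculus} proves soundness and completeness.

\section{Epistemic Probability and Neighborhood Models}
\label{sec:models}

The notions in this section are those of \cite{vER}, specialized to the
threshold $\frac12$.

\begin{definition}[Language]
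  The formulas of $\Lang$ are built from $\top$ and letters in a set
  $\Prop$ using $\lnot$, $\land$, $K$, and $B$. Put
  $\check K:=\lnot K\lnot$ and $\check B:=\lnot B\lnot$. The
  Segerberg-style formula $(\varphi_i\I\psi_i)_{i=1}^m$ is $K\chi$,
  where $\chi$ is the disjunction of those conjunctions
  \[
  \pm\varphi_1\land\dots\land\pm\varphi_m\land
  \pm\psi_1\land\dots\land\pm\psi_m
  \]
  in which at least as many $\psi_i$'s as $\varphi_i$'s are left
  unnegated.
\end{definition}

Both semantics are based on a \emph{finite $\mathsf{S5}$ model}
$(W,R,V)$. This consists of a finite nonempty set $W$, an equivalence
relation $R$ on $W$, and a valuation $V:W\to\wp(\Prop)$. We write $[w]$
for the class of $w$ and $\sem\varphi$ for the set of worlds at which
$\varphi$ is true. Letters and Boolean connectives have their usual
meaning, and validity is truth at all worlds.

\begin{definition}[Probability Models]
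  An \emph{epistemic probability model} adds to $(W,R,V)$ a probability
  measure $P$ on $\wp(W)$ with \emph{full support}, meaning that every
  world has positive probability. Put $P_w(X):=P(X\cap[w])/P([w])$. At
  $w$, the formula $K\varphi$ is true iff $P_w(\sem\varphi)=1$, and
  $B\varphi$ is true iff $P_w(\sem\varphi)>\frac12$.
\end{definition}

By full support, $K\varphi$ is true at $w$ iff
$[w]\subseteq\sem\varphi$.

\begin{definition}[Neighborhood Models]
  An \emph{epistemic neighborhood model} adds to $(W,R,V)$ a function
  $N:W\to\wp(\wp(W))$ such that for every $w$:
  \begin{description}
  \item[(kbc)] $N(w)\subseteq\wp([w])$;
  \item[(kbf)] $\emptyset\notin N(w)$;
  \item[(n)] $[w]\in N(w)$;
  \item[(a)] $N$ is constant on $[w]$;
  \item[(kbm)] if $X\in N(w)$ and $X\subseteq Y\subseteq[w]$, then
    $Y\in N(w)$.
  \end{description}
  At $w$, the formula $K\varphi$ is true iff $[w]\subseteq\sem\varphi$,
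  and $B\varphi$ is true iff $[w]\cap\sem\varphi\in N(w)$.
\end{definition}

\begin{definition}[Mid-Threshold Models]
  Write $(X_i\I Y_i)_{i=1}^m$ if no world lies in more of the $X_i$'s
  than of the $Y_i$'s, counting repetitions. An epistemic neighborhood
  model is \emph{mid-threshold} if the following hold for every $w$,
  where all sets are subsets of $[w]$ and $X':=[w]-X$.
  \begin{description}
  \item[(d)] If $X\in N(w)$, then $X'\notin N(w)$.
  \item[(sc)] If $X'\notin N(w)$ and $X\subsetneq Y$, then $Y\in N(w)$.
  \item[(scott)] For $m\geq1$: if $(X_i\I Y_i)_{i=1}^m$, $X_1\in N(w)$,
    and $X_2',\dots,X_m'\notin N(w)$, then $Y_j\in N(w)$ for some $j$.
  \end{description}
\end{definition}

\begin{definition}[Agreement]
  A probability measure $P$ on $\wp(W)$ \emph{agrees} with $(W,R,V,N)$
  if it has full support and, for all $w\in W$ and $X\subseteq[w]$,
  \[
  X\in N(w)\quad\text{iff}\quad P_w(X)>\tfrac12\enspace.
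  \]
\end{definition}

\section{Probability Measures from Fair Bets}
\label{sec:measures}

Fix a class $S=[w]$ of a mid-threshold model, and let $\N:=N(w)$. By
(a), $\N$ depends only on $S$. Call $X\subseteq S$ a \emph{tie} if
neither $X$ nor $X'$ belongs to $\N$.

\begin{definition}[Gambles]
  A \emph{gamble} is a vector in $\Rat^S$. For $v\in S$, the gamble
  $e_v$ pays $1$ at $v$ and $0$ elsewhere. For $X\subseteq S$, the
  \emph{bet} $\beta(X)$ pays $\frac12$ on $X$ and $-\frac12$ on $X'$.
  The set of \emph{favorable} gambles is
  \[
  A:=\{\beta(X)\mid X\in\N\}\cup\{e_v\mid v\in S\}\enspace.
  \]
  A \emph{positive combination} of a set of gambles is a linear
  combination of its members with nonnegative rational coefficients, not
  all zero. A linear subspace of $\Rat^S$ is \emph{fair} if it contains
  no positive combination of $A$.
\end{definition}

In words, the agent welcomes an even-odds bet on anything she believes,
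and she welcomes a free chance of winning. A fair subspace is one whose
members she can all value at zero without contradicting these
preferences. The mid-threshold conditions are needed only for the next
lemma.

\begin{lemma}[Ties Are Fair]
  \label{lem:ties}
  The bets on ties span a fair subspace.
\end{lemma}
\begin{proof}
  Suppose that a positive combination $x$ of $A$ lies in this span. The
  complement of a tie is a tie and $\beta(X')=-\beta(X)$, so $-x$ is a
  nonnegative combination of bets on ties. Clearing denominators in
  $x+(-x)=0$ gives
  \begin{equation}
    \beta(X_1)+\dots+\beta(X_m)+e_{v_1}+\dots+e_{v_k}=0\enspace,
    \label{eq:zero}
  \end{equation}
  where each $X_i$ is a tie or a member of $\N$, and where $k\geq1$ or
  some $X_i$ is in $\N$. By (d), neither a tie nor a member of $\N$ has
  its complement in $\N$.

  If $k\geq1$, then evaluating \eqref{eq:zero} at $v_1$ shows that some
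  $X_i$ omits $v_1$. Rewrite $\beta(X_i)+e_{v_1}$ as
  $\beta(X_i\cup\{v_1\})$, and note that $X_i\cup\{v_1\}\in\N$ by (sc).
  So in all cases we may assume that $X_1\in\N$.

  By \eqref{eq:zero}, $\sum_i\beta(X_i)$ is nowhere positive, which says
  that $(X_i\I X_i')_{i=1}^m$. As no $X_i'$ is in $\N$, this contradicts
  (scott).
\end{proof}

\begin{lemma}[Common Unit]
  \label{lem:unit}
  Let $L$ be a maximal fair subspace, and write $x\equiv y$ for
  $x-y\in L$. There is a $u\in A$ such that every member of $A$ is
  congruent to a positive rational multiple of $u$.
\end{lemma}
\begin{proof}
  Choose a minimal $G\subseteq A$ such that every member of $A$ is
  congruent to a positive combination of $G$. Since $A$ is finite and
  nonempty, $G$ exists and is nonempty. We must show that it has just
  one member.

  Suppose that $a,b\in G$ are distinct. Then $a-b$ or $b-a$ is congruent
  to a nonnegative combination of $G$. This is clear if $a-b\in L$.
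  Otherwise $L+\Rat(a-b)$ is not fair, so some multiple $t(a-b)$ is
  congruent to a positive combination of $A$, and hence of $G$. Here
  $t\neq0$ because $L$ is fair, and we divide by $|t|$.

  Exchanging $a$ and $b$ if necessary, we find that $a$ is congruent to
  $b$ plus a nonnegative combination of $G$. Thus
  \[
  a\equiv\lambda a+s\enspace,
  \]
  where $\lambda\geq0$ and $s$ is a positive combination of $G-\{a\}$.
  If $\lambda\geq1$, then $(\lambda-1)a+s\in L$, contrary to fairness.
  If $\lambda<1$, then $a\equiv s/(1-\lambda)$, so $a$ can be dropped
  from $G$, contrary to minimality.
\end{proof}

\begin{theorem}[Representation; \cite{Lenzen,vER}]
  \label{thm:rep}
  Every mid-threshold epistemic neighborhood model has an agreeing
  probability measure, which may be taken to have rational values.
\end{theorem}
\begin{proof}
  Work first in one class $S$. By Lemma~\ref{lem:ties}, some fair
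  subspace contains all bets on ties. Let $L$ be one of largest
  dimension, and take $u$ from Lemma~\ref{lem:unit}. For each $v\in S$
  we have $e_v\equiv p(v)\,u$ with $p(v)$ a positive rational. Writing
  $p(X):=\sum_{v\in X}p(v)$, we obtain
  \[
  \beta(X)=\sum_{v\in X}e_v-\frac12\sum_{v\in S}e_v
  \equiv\bigl(p(X)-\tfrac12p(S)\bigr)\,u\enspace.
  \]
  Since $u\notin L$, distinct multiples of $u$ are not congruent. Hence
  $p(X)-\frac12p(S)$ is positive if $X\in\N$, because then
  $\beta(X)\in A$. It is negative if $X'\in\N$, because then
  $-\beta(X)\in A$. It is zero if $X$ is a tie, because then
  $\beta(X)\in L$. So $X\in\N$ iff $p(X)>\frac12p(S)$.

  Define $p$ in this way on every class and put $P(X):=p(X)/p(W)$. Then
  $P$ has full support, and $P_w(X)=p(X)/p([w])$ for $X\subseteq[w]$.
  Therefore $P$ agrees with the model.
\end{proof}

\begin{example}[Three horses]
  Take the race from \cite{vER} in which horses $1$, $2$, and $3$ have
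  chances $3{:}2{:}1$, and retain only the agent's beliefs. These are
  $\{1,2\}$, $\{1,3\}$, and $\{1,2,3\}$, and the ties are $\{1\}$ and
  $\{2,3\}$. Modulo the bets on ties, $e_1$ is $e_2+e_3$, and the three
  favorable bets are $e_2$, $e_3$, and $e_2+e_3$. Two generators, $e_2$
  and $e_3$, remain. Adding their difference to the fair subspace leaves
  the single unit $u=e_2$ and gives the weights $2{:}1{:}1$, which
  produce the same beliefs.
\end{example}

\section{The Calculus for Mid-Threshold Belief}
\label{sec:calculus}

\begin{definition}[\cite{vER}]
  The theory $\KBeq$ consists of classical propositional logic, the
  $\mathsf{S5}$ schemes for $K$, and the schemes of
  Table~\ref{table:axioms}. Its rules are Modus Ponens and necessitation
  for $K$.
\end{definition}

\begin{table}[ht]
  \centering
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{|cl|}
    \hline
    (BF) & $\lnot B\bot$\\
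    (N) & $B\top$\\
    (Ap) & $B\varphi\to KB\varphi$\\
    (An) & $\lnot B\varphi\to K\lnot B\varphi$\\
    (KBM) & $K(\varphi\to\psi)\to(B\varphi\to B\psi)$\\
    (D) & $B\varphi\to\check B\varphi$\\
    (SC) & $\check B\varphi\land\check K(\lnot\varphi\land\psi)\to
            B(\varphi\lor\psi)$\\
    (Scott) & $[(\varphi_i\I\psi_i)_{i=1}^m\land B\varphi_1\land
               \bigwedge_{i=2}^m\check B\varphi_i]\to
               \bigvee_{i=1}^mB\psi_i$\quad$(m\geq1)$\\
    \hline
  \end{tabular}
  \caption{The belief schemes of $\KBeq$}
  \label{table:axioms}
\end{table}

Within one class of the canonical model, worlds differ only in their
letters. If there are finitely many letters, then the class is finite
and all its subsets are definable, so each scheme turns directly into
the corresponding property of neighborhoods.

\begin{theorem}[Soundness and Completeness; \cite{Lenzen,vER}]
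  \label{thm:complete}
  For each $\theta\in\Lang$, the following are equivalent.
  \begin{enumerate}
  \item $\KBeq\vdash\theta$.
  \item $\theta$ is valid in all epistemic probability models (with
    threshold $\frac12$).
  \item $\theta$ is valid in all mid-threshold epistemic neighborhood
    models.
  \end{enumerate}
\end{theorem}
\begin{proof}
  \emph{From 1 to 2.} Since $K$ quantifies over $[w]$, the $\mathsf{S5}$
  schemes and the rules are sound. (Ap) and (An) hold because $P_w$
  depends only on $[w]$. Note that $\check B\varphi$ is true at $w$ iff
  $P_w(\sem\varphi)\geq\frac12$. Then (BF), (N), (KBM), and (D) hold
  because $P_w$ is a probability measure. (SC) holds because its
  antecedent makes
  $P_w(\sem\varphi)+P_w(\sem{\lnot\varphi\land\psi})$ exceed $\frac12$.
  Finally, the antecedent of (Scott) gives
  \[
  \frac m2<\sum_{i=1}^mP_w(\sem{\varphi_i})
  \leq\sum_{i=1}^mP_w(\sem{\psi_i})\enspace,
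  \]
  the two sums being the expected numbers of true $\varphi_i$'s and of
  true $\psi_i$'s. So some $P_w(\sem{\psi_j})$ exceeds $\frac12$.

  \medskip
  \emph{From 2 to 3.} Given a mid-threshold model $(W,R,V,N)$, take $P$
  from Theorem~\ref{thm:rep}. The truth clauses for $K$ in $(W,R,V,N)$
  and $(W,R,V,P)$ coincide by full support, and those for $B$ coincide
  by agreement. By induction on formulas, the two models make the same
  formulas true at each world.

  \medskip
  \emph{From 3 to 1.} Suppose $\KBeq\nvdash\theta$. Let $Q$ be the
  finite set of letters in $\theta$, and consider from now on only
  formulas with letters in $Q$. A set of these is \emph{consistent} if
  $\KBeq$ refutes no finite conjunction of its members. By Lindenbaum's
  lemma, $\lnot\theta$ lies in a maximal consistent set $\Gamma$. Let
  $W$ be the collection of maximal consistent sets that include
  $\Delta:=\{\varphi\mid K\varphi\in\Gamma\}$. Scheme $\mathsf{T}$ gives
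  $\Gamma\in W$. Put
  \[
  |\varphi|:=\{w\in W\mid\varphi\in w\}\enspace,\qquad
  \N:=\{\,|\varphi|\;:\;B\varphi\in\Gamma\,\}\enspace.
  \]
  The map $|\cdot|$ sends Boolean connectives to the matching set
  operations. Define $\M:=(W,R,V,N)$ by $R:=W\times W$,
  $V(w):=w\cap Q$, and $N(w):=\N$. We claim that for all $w\in W$,
  \begin{equation}
    K\varphi\in w\ \text{ iff }\ |\varphi|=W\enspace,\qquad
    B\varphi\in w\ \text{ iff }\ |\varphi|\in\N\enspace.
    \label{eq:modal}
  \end{equation}
  If $\mu$ is one of $K\varphi$, $\lnot K\varphi$, $B\varphi$, and
  $\lnot B\varphi$, then $\mu\to K\mu$ is a theorem, so $\mu\in\Gamma$
  implies $\mu\in\Delta\subseteq w$. It therefore suffices to treat
  $w=\Gamma$, where both left-to-right directions hold by definition. If
  $|\varphi|=W$, then $\Delta\cup\{\lnot\varphi\}$ is inconsistent by
  Lindenbaum's lemma. So finitely many members of $\Delta$ provably
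  imply $\varphi$, and $K\varphi\in\Gamma$ since $K$ is normal. If
  $|\varphi|=|\psi|$ with $B\psi\in\Gamma$, then
  $K(\psi\to\varphi)\in\Gamma$ by what we have just shown, and
  $B\varphi\in\Gamma$ by (KBM). This proves \eqref{eq:modal}.

  Every formula is a Boolean combination of $\top$, letters, and
  formulas beginning with $K$ or $B$. By \eqref{eq:modal}, a world $w$
  is therefore determined by $w\cap Q$. Hence $W$ is finite, and each
  subset of $W$ has the form $|\varphi|$ with $\varphi$ a disjunction of
  conjunctions of literals.

  We can now read off the conditions on $N$. Properties (kbc) and (a)
  hold by construction. Besides telling us that $|\varphi|\in\N$ iff
  $B\varphi\in\Gamma$, \eqref{eq:modal} gives:
  \[
  \renewcommand{\arraystretch}{1.25}
  \begin{array}{lcl}
    W-|\varphi|\notin\N & \text{iff} & \check B\varphi\in\Gamma,\\
    |\varphi|\subseteq|\psi| & \text{iff} &
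      K(\varphi\to\psi)\in\Gamma,\\
    |\psi|\not\subseteq|\varphi| & \text{iff} &
      \check K(\lnot\varphi\land\psi)\in\Gamma,\\
    (|\varphi_i|\I|\psi_i|)_{i=1}^m & \text{iff} &
      (\varphi_i\I\psi_i)_{i=1}^m\in\Gamma.
  \end{array}
  \]
  Since every subset of $W$ is definable, (kbf), (n), (kbm), (d), (sc),
  and (scott) follow respectively from the instances of (BF), (N),
  (KBM), (D), (SC), and (Scott) in $\Gamma$. For (sc), we also use that
  $|\varphi\lor\psi|=|\psi|$ when $|\varphi|\subsetneq|\psi|$. So $\M$
  is a mid-threshold model.

  Finally, \eqref{eq:modal} gives $\sem\varphi=|\varphi|$ by induction
  on $\varphi$. Hence $\theta$ is false in $\M$ at $\Gamma$.
\end{proof}

\section{Conclusion}

\paragraph{Summary}
We have reproved Lenzen's representation and completeness theorems for
one agent, finite models, and threshold $\frac12$, as they are stated by
van Eijck and Renne. The mid-threshold conditions ensure that the bets
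on ties span a fair subspace. Enlarging this subspace as far as possible
leaves one unit of value, and measuring the worlds in that unit gives
the probability. Beyond elementary reasoning in $\mathsf{S5}$, the
proofs use only the notion of dimension and Lindenbaum's lemma.

\paragraph{Questions for Future Work}
\begin{enumerate}
\item Lemma~\ref{lem:unit} applies to any finite nonempty set $A$ of
  gambles, whereas Lemma~\ref{lem:ties} uses even odds through the
  identity $\beta(X')=-\beta(X)$. Do the schemes that \cite{vER}
  proposes for higher thresholds yield a substitute for
  Lemma~\ref{lem:ties}?
\item Our canonical model is finite because its worlds agree on all
  modal formulas. This fails when there are several agents, a case
  raised in \cite{vER} that we have not treated. Is there a comparably
  short construction for it?
\end{enumerate}

\end{document}
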